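# Worst-case mixing of Gibbs samplers for hierarchical mixture hazards

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchies of completely random measures provide priors for the hazard rates of several related samples, and their posteriors are explored with a Chinese restaurant franchise Gibbs sampler. We determine how slow this sampler can be for generalized gamma hierarchies with the Dykstra–Laud kernel and a uniform base measure on $[0,T]$. The data are $n$ possibly right-censored times in $[n^{-3},T]$. With fixed hyperparameters and any fixed number $d\ge2$ of samples, the worst-case mixing time is $\exp(n^{1/3+o(1)})$, whereas it is polynomial for one sample. The lower bound comes from explicit adversarial data whose posterior splits into two halves. It also holds for split–merge and conditional samplers, and it persists with exponent $1/6$ under gamma hyperpriors. The posterior itself is tractable: for fixed $d$ and fixed hyperparameters, it can be sampled exactly with polynomially many arithmetic operations and univariate integrals.

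**Keywords:** Bayesian nonparametrics, Chinese restaurant franchise, completely random measures, hazard rate mixtures, metastability, mixing time.

## 1 Introduction

Hierarchical priors let several samples share the atoms of their mixing measures. Camerlenghi, Lijoi and Prünster [3] brought this idea to survival analysis. They model the hazard rate of sample $\ell$ as

$$h_\ell(t)=\int k(t;y)\,\mu_\ell(\mathrm dy),\qquad \ell=1,\dots,d,$$

where the $\mu_\ell$ are conditionally independent completely random measures (CRMs) with a common random base measure $\mu_0$, itself a CRM. A main motivation is computational. For every $d$, the posterior is described by a Chinese restaurant franchise with explicit full conditionals. The same hierarchy has since been used for competing risks [5].

Explicit full conditionals make an iteration cheap, but they do not say how many iterations are needed. We answer this question in the worst case, for the specification implemented in [3]: generalized gamma CRMs, the kernel $k(t;y)=\alpha\mathbb 1\{y\le t\}$ and a uniform base measure. One might expect a polynomial bound for fixed $d$. The latent space is an interval, and the past and the future communicate only through the $d$ current hazard values.

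This expectation is correct for one sample and fails for two. For fixed hyperparameters and $d\ge 2$, the largest mixing time over right-censored data sets of size $n$ with times in $[n^{-3},T]$ satisfies

$$c\,n^{1/3}(\log n)^{2/3}\ \le\ \log t_{\rm mix}\ \le\ C\,n^{1/3}(\log n)^2 .$$

The lower bound is due to the hierarchy. A large atom of $\mu_0$ gives the two samples jumps whose ratio is nearly deterministic. Suitable data use this rigidity to link about $n^{1/3}$ jumps, so that they can only move together. The resulting bottleneck belongs to the posterior, and so it affects many algorithms at once.

Mixture hazards go back to [6, 16], their Gibbs samplers to [12], and the franchise to [19]. Recent work removes the tables from hierarchical samplers [4], bounds the cost of an iteration of slice samplers [9], and gives comparison theorems and scaling limits for marginal samplers [2]. The closest negative results we know concern finite Gaussian mixtures [20] and latent Dirichlet allocation [15]. We know of no published bound, in either direction, on the mixing time of the sampler of [3]. Our upper bounds use the two-copy encoding of Jerrum and Sinclair [14]. The idea of exchanging items in a balanced order is due to Morris and Sinclair [17].

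Section 2 describes the model and the samplers. Section 3 gives the lower bound, Section 4 the upper bounds, and Section 5 an exact sampler. Proofs are in the Supplementary material.

## 2 Hierarchical mixture hazards and their samplers

### 2.1 The prior and the latent partition

Fix $\sigma,\sigma_0\in[0,1)$ and $T>0$, and let $P_0$ be uniform on $[0,T]$. Put $\rho(x)=x^{-1-\sigma}e^{-x}/\Gamma(1-\sigma)$, and define $\rho_0$ likewise from $\sigma_0$. The prior is

$$\mu_0\sim{\rm CRM}\big(c_0\rho_0(x)\,\mathrm dx\,P_0(\mathrm dy)\big),\qquad \mu_\ell\mid\mu_0\overset{\rm iid}\sim{\rm CRM}\big(\rho(x)\,\mathrm dx\,\mu_0(\mathrm dy)\big),$$

with $h_\ell(t)=\alpha\mu_\ell([0,t])$. We consider two cases:

- **(F)** $\alpha$ and $c_0$ are fixed positive numbers.
- **(H)** $\alpha$ and $c_0$ have fixed, independent gamma priors, as in [3].

Let $\mathcal D_{n,d}$ be the class of data sets of $n$ subjects divided into $d$ possibly empty samples, with exact or right-censored times in $[n^{-3},T]$. The $N\le n$ uncensored subjects are called *customers*. Customer $i$ has time $X_i$ and belongs to sample $\ell_i$. Let $K_\ell(y)$ be the sum of $\alpha(X-y)_+$ over all recorded times $X$ of sample $\ell$. Writing $\mu(g)=\sum_{\ell=1}^d\int g_\ell\,\mathrm d\mu_\ell$, the likelihood is

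$$\alpha^N e^{-\mu(K)}\prod_{i=1}^N\mu_{\ell_i}([0,X_i]).\tag{1}$$

A *seating* $Z$ partitions the customers of each sample into tables, groups the tables into dishes, and gives each dish a location $y$ that does not exceed the time of any of its customers. Given the random measures, the customers' locations are independent. That of customer $i$ has law proportional to the restriction of $\mu_{\ell_i}$ to $[0,X_i]$.

Set $\psi(u)=\int(1-e^{-ux})\rho(x)\,\mathrm dx$ and

$$\tau_q(u)=\int x^qe^{-ux}\rho(x)\,\mathrm dx=(1-\sigma)_{q-1}(1+u)^{\sigma-q},$$

and define $\tau^{(0)}_k$ likewise from $\rho_0$. By [3, Section 5.1], the posterior law of the seating in case (F) is

$$\pi(\mathrm dz)\propto\prod_{\rm dishes}\Big\{c_0\,\tau^{(0)}_k\Big(\sum_{\ell}\psi(K_\ell(y))\Big)\prod_{\rm tables}\tau_q(K_{\ell}(y))\;P_0(\mathrm dy)\Big\}.\tag{2}$$

Here $k$ is the number of tables of the dish, and in the inner product $q$ and $\ell$ are the size and the sample of a table. In case (H) the state also contains $(\alpha,c_0)$, and $\pi$ denotes the joint posterior.

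### 2.2 Marginal and conditional samplers

In case (F), a sweep of the *franchise sampler* reseats each customer in turn from its full conditional. It then redraws the dish locations from their full conditionals. Its mixing time $t_{\rm mix}$ is the least number of sweeps after which the law of the state is within total variation distance $1/4$ of $\pi$, from every starting state.

Our lower bound covers a much wider class of moves.

**Definition 1.** A $\pi$-invariant Markov step is *$k$-local* if all customers whose location changes come from at most $k$ dishes of the current seating. A *conditional step* draws the random measures given the current state, and then a new seating given the measures.

Reseating a customer is 1-local. So is moving a dish, by an exact draw or a Metropolis–Hastings step. Split–merge moves on dishes, as in [13], are 2-local. Updates of the hyperparameters and rearrangements of the tables within dishes are 0-local. Thus an iteration of the marginal algorithm of [3] consists of at most $2n+2$ steps that are 1-local.

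## 3 Slow mixing with two samples

**Theorem 1.** *Let $d\ge2$. Put $\chi=1/3$ in case* (F) *and $\chi=1/6$ in case* (H)*. There is $c>0$ such that, for all large $n$, there exist a data set in $\mathcal D_{n,d}$ and a set $B$ of seatings with $\pi(B)=1/2$ and the following property. If $Z\sim\pi$, and $Z'$ is obtained from it by a conditional step or an $n^{1/7}$-local step, then*

$$\mathbb P(Z\in B,\ Z'\notin B)\le\exp\{-c\,n^{\chi}(\log n)^{2/3}\}.$$

By stationarity the same bound holds for entering $B$. Hence a run of polynomial length will, with probability tending to one, miss half of the posterior mass, even if it starts from an exact posterior draw.

The proof rests on an exponential change of measure. Take $d=2$. Let $\varphi(x)=(x^\sigma-1)/\sigma$, read as $\log x$ if $\sigma=0$, and define $\varphi_0$ likewise from $\sigma_0$. For $\theta\in(0,\infty)^2$ put

$$G(\theta)=1+\varphi(\theta_1)+\varphi(\theta_2).$$

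**Proposition 1.** *Let $\theta$ map $[0,T]$ measurably into a compact subset of $(0,\infty)^2$. Suppose that $G(\theta)>0$ almost everywhere and that $\log G(\theta)$ is integrable. Then*

$$\mathcal N(\theta):=\mathbb E\,e^{-\mu(\theta-1)}=\exp\Big\{-c_0\int\varphi_0(G(\theta))\,\mathrm dP_0\Big\}.\tag{3}$$

*Let $\mathbb Q$ have density $e^{-\mu(\theta-1)}/\mathcal N(\theta)$ with respect to the prior. Under $\mathbb Q$ the hierarchy keeps its form, with the factor $e^{-x}$ replaced by $e^{-xG(\theta(y))}$ in the intensity of $\mu_0$, and by $e^{-x\theta_\ell(y)}$ in that of $\mu_\ell$.*

Near a point where $G(\theta)=0$, a large jump $J$ of $\mu_0$ is only polynomially unlikely under $\mathbb Q$. It gives sample $\ell$ a mass close to $J\theta_\ell^{\sigma-1}$, and a different ratio between the two masses is exponentially unlikely.

We create about $m$ such points by placing failures in batches that alternate between the samples. Suppose that the jump before batch $j$ gives mass $w_j$ to the sample of that batch and mass $rw_j$ to the other sample. Our data essentially impose the equations

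$$w_j+rw_{j-1}=sr^j,\qquad w_j\ge0 .$$

Their solutions form a segment. At one end only the odd jumps are present, and at the other only the even ones. In between all jumps are present, and each costs a power of $m$ in probability. The two ends are therefore separated by a barrier of order $m\log m$.

**Remark 1.** Theorem 1 makes no claim about typical data. Its data are heavily censored and require hazards much larger than the prior expects. The two halves of the posterior disagree about where the hazards jump, although their hazard values are close in relative terms. We do not claim that the exponent $1/6$ in case (H) is sharp.

## 4 Upper bounds on the mixing time

In case (F), neither the exponent $1/3$ nor the condition $d\ge2$ can be improved.

**Theorem 2.** *In case* (F)*, for each $d$ there is $C$ such that, for all large $n$ and every data set in $\mathcal D_{n,d}$:*

1. *$t_{\rm mix}\le\exp\{Cn^{1/3}(\log n)^2\}$;*
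2. *if $d=1$, then $t_{\rm mix}\le n^C$.*

**Corollary 1.** *In case* (F)*, for each fixed $d\ge2$,*

$$\sup_{\mathcal D_{n,d}}t_{\rm mix}=\exp\{n^{1/3+o(1)}\}.$$

For the lower bound, start the sampler from $\pi(\cdot\mid B)$. Its probability of leaving $B$ within $t$ sweeps is at most $4nt$ times the bound in Theorem 1.

## 5 An exact sampler

The slow mixing does not reflect any hardness of the posterior. A recursion along the time axis avoids it. The recursion combines the path representation of Ho [11] with the backward sampling used for change points [8].

**Proposition 2.** *In case* (F)*, with $d$ fixed, an exact draw from $\pi$ can be obtained with $O(n^{2d+1})$ arithmetic operations and univariate integrals of elementary functions, and polynomially many univariate random draws.*

## A Supplementary material

### A.1 Proofs of Section 3

#### A.1.1 Proof of Proposition 1

Weighting the law of a Poisson process by $\exp(-\sum f)$, where the sum is over its points, multiplies its intensity by $e^{-f}$. Apply this to $\mu_1$ and $\mu_2$ given $\mu_0$. The normalizing factor is $\exp\{-\int(G(\theta)-1)\,\mathrm d\mu_0\}$. A second application, to $\mu_0$ with this factor as the weight, gives both claims. □

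#### A.1.2 Construction of the data

Samples $3,\dots,d$ are left empty. Let $M$ be a large fixed integer, and let $m$ be an even integer tending to infinity. In Sections A.1.2 and A.1.3, the constants $c,C$ do not depend on $M$. The symbols $O$, $o$ and $\asymp$ may depend on $M$. They are uniform in $j$ and in the parameter $\beta$ below.

Put

$$s=\sqrt M\,m^2\log m,\qquad h=ms,\qquad s'=\begin{cases}2s&\text{in case (F)},\\ h^2&\text{in case (H)},\end{cases}\qquad L=\lceil M^2s+s'/m\rceil .$$

Define $u,v,\kappa_1,\kappa_2,\theta^*$ by

$$G(u,v)=G(\kappa_1,\kappa_2)=G(\theta^*,1)=0,\qquad v=u+1/m,\qquad(\kappa_2/\kappa_1)^{1-\sigma}=1/M .$$

Both $u$ and $v$ tend to $\varphi^{-1}(-1/2)\in[1/2,1)$. So for large $m$ we have $\max(\kappa_2,\theta^*)<u<v<\min(\kappa_1,1)$. The number $r=(u/v)^{1-\sigma}$ satisfies $0<1-r\le C/m$ and $r^m\ge1/8$.

Failures occur at times $t_0<\dots<t_{m+1}$. Those at $t_j$ belong to sample $\ell(j)$, which is 1 for odd $j$ and 2 for even $j$. In the following table, $R_j$ is the vector of numbers at risk just after $t_j$.

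| $j$ | $\vartheta_j$ | $R_j$ | $E_j$ | $\nu_j$ |
|---|---|---|---|---|
| $0$ | $(\kappa_1,\kappa_2)$ | $3mML(\lceil\kappa_1\rceil,1)$ | $(\kappa_1-u)(1,1/\lceil\kappa_1\rceil)$ | $v-\kappa_2+(\kappa_1-u)/\lceil\kappa_1\rceil$ |
| odd, $j<m$ | $(u,v)$ | $(3m-j)L(1,M)$ | $(1,M)/(Mm)$ | $(1+1/M)/m$ |
| even, $0<j<m$ | $(v,u)$ | $(3m-j)L(1,M)$ | $(1,M)/m$ | $(1+M)/m$ |
| $m$ | $(v,u)$ | $mL(1,M)$ | $(v-\theta^*)(1,M)$ | $1-u+M(v-\theta^*)$ |
| $m+1$ | $(\theta^*,1)$ | $0$ | $0$ | $1-\theta^*$ |

With $\vartheta_{m+2}=(1,1)$ and unit vectors $\mathbf e_1,\mathbf e_2$, every row satisfies

$$G(\vartheta_j)=0,\qquad\vartheta_j=\vartheta_{j+1}+E_j-\nu_j\mathbf e_{\ell(j)} .$$

Note also that $\nu_0\le2$. Define target levels by

$$a_0=Mh,\quad a_1=2h,\quad a_2=(M+r)h,\quad a_j=a_{j-2}+sr^j\ \ (3\le j\le m),\quad a_{m+1}=a_{m-1}+s'.$$

Put $N_j=\lceil\nu_ja_j\rceil$ and $a'_j=N_j/\nu_j$. Then

$$0\le a_j'-a_j\le m,\qquad N_j\ge s,\qquad\text{and}\qquad \frac{\nu_j}{a'_j}\ge\frac1{3mh}\ \text{ for }1\le j\le m.\tag{4}$$

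Given $n$, take the largest even $m$ with $|R_0|+mL\le n$, where $|R_0|$ is the sum of the coordinates. Then $n\asymp mL$. The vector of sample sizes is $R_{-1}=R_0+(0,n-|R_0|)$. At time $t_j$, exactly $R_{j-1}-R_j$ subjects leave. Of these, $N_j$ members of sample $\ell(j)$ fail and the others are censored. The choice of $L$ ensures that enough subjects leave.

In case (F) put $\alpha^*=\alpha$. In case (H), let $a_\alpha,b_\alpha$ be the shape and rate of the prior of $\alpha$, and put $N'=N+a_\alpha$ and $\alpha^*=N'/b_\alpha$. Then

$$\omega:=\alpha^*mL=m^{p+o(1)},\qquad p=3\text{ in case (F)},\quad p=12\text{ in case (H)}.$$

A parameter $\beta$ with $|\beta|\le\bar\beta:=1/(2Mm)$ will balance the two modes. Put $\beta_j=\max(\beta,0)$ for even $j\in[2,m]$, $\beta_j=\max(-\beta,0)$ for odd $j\in[3,m-1]$, and $\beta_j=0$ otherwise. The times are given by $t_0=1/\omega$ and

$$\alpha^*R_j\,(t_{j+1}-t_j)=E_j+(\beta_j-\beta_{j+1})(1,M),\qquad 0\le j\le m.$$

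The right side is a positive multiple of $R_j$, and $t_{m+1}=O(1/\omega)$. So the data belong to $\mathcal D_{n,d}$ for large $n$.

Let $I_0=[0,t_0]$ and $I_j=(t_{j-1},t_j]$; we call these intervals *cells*. Put $x_j=\mu_{\ell(j)}([0,t_j])$. Compute $K$ with $\alpha=\alpha^*$, and set

$$\theta_\ell(y)=1+K_\ell(y)-\sum_{j:\,\ell(j)=\ell,\ t_j\ge y}\nu_j,\qquad U=\sum_{j=0}^{m+1}N_j\,\phi(x_j/a'_j),$$

where $\phi(x)=x-1-\log x\ge0$. The likelihood (1) at $\alpha^*$ is proportional to

$$e^{-\mu(K)}\prod_j(ex_j/a_j')^{N_j}=e^{-\mu(\theta-1)}e^{-U}.\tag{5}$$

The recursion for $\vartheta_j$ gives $\theta=(1,1)$ beyond $t_{m+1}$, and

$$\theta(y)=\vartheta_j+\beta_j(1,M)+\alpha^*R_{j-1}(t_j-y)\qquad(y\in I_j).$$

Thus $\theta$ stays in a fixed compact subset of $(0,\infty)^2$, and

$$G(\theta(y))-G(\theta(t_j))\asymp\omega\,(t_j-y)\qquad(y\in I_j).\tag{6}$$

Proposition 1 applies, and we write $\mathbb Q$ for the resulting law.

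Suppose that $g$ is constant on each cell and zero elsewhere. Suppose also that $\theta+g$ stays in a fixed compact subset of $(0,\infty)^2$, with $G(\theta+g)\ge0$ at every $t_j$. Then (6) holds for $\theta+g$ as well. Each cell contributes $O(1/\omega)$ to the integral in (3), so

$$\mathcal N(\theta)=e^{c_0o(1)},\qquad\mathbb E_{\mathbb Q}e^{-\mu(g)}=\frac{\mathcal N(\theta+g)}{\mathcal N(\theta)}=e^{c_0o(1)},\tag{7}$$

where $o(1)$ does not depend on $c_0$.

#### A.1.3 The two modes

Put $w_j=\mu_{\ell(j)}(I_j)$. For real $\lambda$ and $2\le j\le m$, let

$$w_j(\lambda)=\begin{cases}\lambda sr^j&j\text{ even},\\(1-\lambda)sr^j&j\text{ odd}.\end{cases}$$

For $\lambda\in\{0,1\}$ define

$$\mathcal P_\lambda=\Big\{\sum_{j=2}^m|w_j-w_j(\lambda)|\le\frac h{400},\quad\Big|\frac{x_{m-1}}{a_{m-1}}-1\Big|\le\frac1{1000}\Big\}.$$

The next two lemmas hold once $M$, and then $m$, are large enough.

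**Lemma 1.** *Uniformly for $c_0$ in a compact subset of $(0,\infty)$,*

$$\mathbb E_{\mathbb Q}e^{-U}\ge m^{-(p/2+2.6)m}.$$

*Proof.* Take $\lambda=0$ if $\beta\ge0$, and $\lambda=1$ otherwise. With $\delta=sr^2/(1-r/M)\le2s$, complete the profile by

$$w_0(\lambda)=Mh-\lambda\delta,\qquad w_1(\lambda)=h+\lambda\delta/M,\qquad w_{m+1}(\lambda)=s'-rw_m(\lambda).$$

Suppose that cell $j$ gives mass $w_j(\lambda)$ to sample $\ell(j)$. Suppose that it gives the other sample $w_0(\lambda)/M$ if $j=0$, and $rw_j(\lambda)$ if $1\le j\le m$. Substitution shows that the levels are then exactly $x_j=a_j$ for $j\ge1$, and $x_0=a_0-\lambda\delta$. We bound the probability of being close to this configuration.

Call $j$ occupied if $w_j(\lambda)>0$. For such $j$ we have $\beta_j=0$, and we put $J_j=w_j(\lambda)\vartheta_{j,\ell(j)}^{1-\sigma}$. Consider the following event for $\mu_0$:

- each occupied cell has exactly one jump larger than 1, with size in $[J_j,J_j+m]$ and location within $1/(\omega J_j)$ of $t_j$;
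- the other cells have no jump larger than 1;
- in each cell, the remaining jumps have total mass at most 1.

By (6), in each cell the expected number of jumps larger than 1 and the expected mass of the other jumps are $O(1/\omega)$. Also $G(\theta)=O(1/J_j)$ at the prescribed locations. The prescribed jump therefore has intensity of order $mJ_j^{-2-\sigma_0}/\omega$.

For occupied $j\in[2,m]$ this is $m^{-p-3-2\sigma_0+o(1)}$, and there are at most $m/2$ such indices. For the three other cells it is $m^{-O(1)}$. By independence, the event has probability at least $m^{-(p+5)m/2-O(1)}$.

Given $\mu_0$, a jump $J$ at $y$ gives sample $\ell$ a mass with mean $J\theta_\ell(y)^{\sigma-1}$ and variance $O(J)$. These masses are independent. On our event, the conditional mean of each $x_j$ is thus within $O(m^2)$ of the level found above. Its conditional variance is $O(h)$ for $j\le m$, and $O(h+s')$ for $j=m+1$.

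By Kolmogorov's maximal inequality, with conditional probability at least $1/2$ the errors are $O(m^2)$ for all $j\le m$, and $O(m^2+\sqrt{s'})$ for $j=m+1$. Since $\phi(1+z)\le z^2$ for small $z$, we then have

$$U\le\frac{\nu_0(2s+o(s))^2}{Mh}+O\Big(\frac{m^4}h+1\Big)\le9M^{-1/2}m\log m\le\frac{m\log m}{20}.$$

This proves the lemma. □

**Lemma 2.** *For every $c_0>0$, with $o(1)$ terms that do not depend on $c_0$,*

$$\mathbb E_{\mathbb Q}\big[e^{-U};(\mathcal P_0\cup\mathcal P_1)^c\big]\le2e^{c_0o(1)}m^{-20m}+2^m\big(c_0\,m^{-p-2+o(1)}\big)^{\lceil0.9m\rceil}.$$

*If $\beta=\bar\beta$, then $\mathbb Q(\mathcal P_1)\le e^{c_0o(1)-s/(40M)}$. If $\beta=-\bar\beta$, the same bound holds for $\mathcal P_0$.*

*Proof.* **The levels.** The event $\{U>20m\log m\}$ contributes at most $m^{-20m}$, so we work on its complement. As $N_j\ge s$, we have $x_j/a_j=1+o(1)$ uniformly in $j$.

Using $\phi(1+z)\ge z^2/4$ for small $z$, and (4),

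$$\sum_{j=1}^m(x_j-a'_j)^2\le12mh\cdot20m\log m=240M^{-1/2}ms^2 .$$

Hence the errors $e_j=x_j-a_j$ satisfy

$$\sum_{j=1}^m|e_j|\le CM^{-1/4}h.\tag{8}$$

Moreover, the mass $W$ of $\mu_1+\mu_2$ on $I_2\cup\dots\cup I_{m-1}$ satisfies

$$W\le(x_{m-1}-x_1)+(x_m-x_0)\le3h .$$

**The ratio of the jumps.** For $2\le j\le m-1$, let $w'_j$ be the mass of the other sample in $I_j$, and put $\zeta_j=w'_j-rw_j$. Since $r\varphi'(u)=\varphi'(v)$, Taylor's formula gives

$$G(u+tr+Ct^2,\ v-t+Ct^2)\ge0\qquad(|t|\le c).$$

By (7), any numbers $b_j$ with $|b_j|\le c$ therefore satisfy

$$\mathbb E_{\mathbb Q}\exp\Big\{\sum_{j=2}^{m-1}\big[b_j\zeta_j-Cb_j^2(w_j+w_j')\big]\Big\}\le e^{c_0o(1)}.$$

Put

$$\Xi=\max_{3\le k\le m}\Big|\sum_{j=3}^k(-r)^{-j}\zeta_{j-1}\Big| .$$

For each $k$ and each sign, take $b_{j-1}=\pm t(-r)^{-j}$ for $3\le j\le k$, and zero otherwise. Let $t$ be a small multiple of $M^{-1/8}/m$. Markov's inequality and a union bound give

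$$\mathbb Q(\Xi>M^{-1/8}s,\ W\le3h)\le2m\,e^{c_0o(1)}e^{-cM^{1/4}m\log m}\le e^{c_0o(1)}m^{-20m}.$$

We may thus also assume that $\Xi\le M^{-1/8}s$.

**Closeness to the segment.** For $3\le j\le m$ we have $x_j-x_{j-2}=w_j+w'_{j-1}$, that is,

$$w_j+rw_{j-1}=sr^j+e_j-e_{j-2}-\zeta_{j-1}.$$

Set $\epsilon_j=(-r)^{-j}e_j$ and, for $2\le j\le m$,

$$z_j=(-r)^{-j}\big(w_j-w_j(0)\big)-\epsilon_j-\epsilon_{j-1}.$$

The preceding relation becomes

$$z_j-z_{j-1}=(1-r^{-2})\epsilon_{j-2}-(-r)^{-j}\zeta_{j-1}.$$

Put $\lambda=z_2/s$. Since $w_j(\lambda)-w_j(0)=\lambda s(-r)^j$, summation gives

$$|w_j-w_j(\lambda)|\le|\epsilon_j|+|\epsilon_{j-1}|+\frac Cm\sum_{i=1}^m|\epsilon_i|+\Xi .$$

With $\eta=1/500$ and $M$ large, (8) now yields

$$\sum_{j=2}^m|w_j-w_j(\lambda)|\le CM^{-1/8}h\le\eta^2h.\tag{9}$$

Because $w_j\ge0$ and $r^j\ge1/8$, this forces $-\eta\le\lambda\le1+\eta$. If $\lambda$ is within $\eta$ of 0 or of 1, the configuration lies in $\mathcal P_0\cup\mathcal P_1$.

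**The interior of the segment.** In the remaining case every $w_j(\lambda)$ is at least $\eta s/8$. By (9), at least $0.9m$ of the masses $w_j$ are then at least $x:=\eta s/16$.

On bounded intervals, $\varphi_0'(z)=O(1/z)$. So (3) and (6) give

$$\mathbb Q(w_j\ge x)\le2\big(1-\mathbb E_{\mathbb Q}e^{-w_j/x}\big)=O\Big(c_0\int_0^{O(1/\omega)}\log\Big(1+\frac1{x\omega y}\Big)\mathrm dy\Big)=O\Big(\frac{c_0\log x}{\omega x}\Big).$$

This is at most $c_0m^{-p-2+o(1)}$. The cells are independent under $\mathbb Q$, and a union bound over sets of cells proves the first claim.

**The extreme values of $\beta$.** On $\mathcal P_1$, the masses $w_j$ with even $j\in[2,m]$ add up to at least $h/20$. If $\beta=\bar\beta$, apply (7) with $g=-\bar\beta\,\mathbf e_2$ on these cells, and use Markov's inequality. For $\mathcal P_0$, use the odd cells and $\mathbf e_1$. □

#### A.1.4 Proof of Theorem 1

We first show that the posterior probability of $(\mathcal P_0\cup\mathcal P_1)^c$ is at most $m^{-m/4}$. We also show that the posterior probability of $\mathcal P_0$ tends to 1 when $\beta=\bar\beta$, and that of $\mathcal P_1$ tends to 1 when $\beta=-\bar\beta$.

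In case (F), the posterior is proportional to $e^{-U}\mathrm d\mathbb Q$ by (5). The bounds of Lemmas 1 and 2 are $m^{-4.1m}$ and $m^{-(4.5-o(1))m}$. Together with the last part of Lemma 2, they give the assertions.

In case (H), integrating out $\alpha$ replaces $e^{-\mu(K)}$ in (5) by

$$\big(1+\mu(K)/N'\big)^{-N'}=e^{-\mu(K)+V},\qquad0\le V\le\frac{\mu(K)^2}{2N'},\qquad N'\asymp h^2 .$$

The unnormalized posterior is thus $\mathcal N(\theta)e^{-U+V}\mathrm d\mathbb Q$, integrated over the prior of $c_0$. Restricting to $c_0\in[1,2]$ in Lemma 1 shows that its total mass is at least $m^{-(8.6+o(1))m}$.

On $\{\mu(K)\le h\log h\}$ we have $V=O(\log^2m)$. The gamma prior satisfies $\mathbb E[c_0^ke^{c_0o(1)}]\le(O(m))^k$ for $1\le k\le m$. By Lemma 2, the part of this event outside $\mathcal P_0\cup\mathcal P_1$ has mass at most $m^{-(11.7-o(1))m}$.

On $\{\mu(K)>h\log h\}$ we work with the prior. Both $K_\ell$ are bounded below on $[0,t_m]$ by a positive constant. With $N''=\sum_{j\le m}N_j=O(h)$, it follows that

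$$\big(1+\mu(K)/N'\big)^{-N'}\prod_{j\le m}(ex_j/a_j')^{N_j}\le\sup_{y\ge h\log h}(1+y/N')^{-N'}(Cy/h)^{N''}\le e^{-h}.$$

Here we used that the function of $y$ decreases for $y\ge2N''$.

The remaining factor obeys

$$(ex_{m+1}/a'_{m+1})^{N_{m+1}}\le4\exp\{(\nu_{m+1}-1/a'_{m+1})x_{m+1}\}.$$

Its prior mean is $O(1)$, by (3) applied to the function equal to $(\theta^*+1/a'_{m+1},1)$ on $[0,t_{m+1}]$ and to $(1,1)$ elsewhere. So this event has mass $O(e^{-h})$, which is negligible. The assertions follow in case (H) too.

We now pass to seatings. Let $\mathcal O=\{3,5,\dots,m-1\}$. Among the $N_{m-1}$ customers with time $t_{m-1}$, let $p_j(Z)$ be the fraction whose dish lies in $I_j$. Put $\bar p_j=sr^j/a_{m-1}$, so that $\bar p_j\le1/(2m)$ and $\sum_{\mathcal O}\bar p_j\ge1/50$. Define the disjoint sets

$$A=\Big\{\sum_{j\in\mathcal O}p_j\le\frac1{200}\Big\},\qquad B=\Big\{\sum_{j\in\mathcal O}|p_j-\bar p_j|\le\frac1{200}\Big\}.$$

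Given the measures, these customers choose their cells independently, and cell $j\in\mathcal O$ has probability $w_j/x_{m-1}$. This vector of probabilities is within $\ell^1$ distance $1/400$ of $\bar p$ on $\mathcal P_0$, and within $1/400$ of zero on $\mathcal P_1$.

Apply Hoeffding's inequality with a union bound over sign patterns. Except with conditional probability $2^me^{-cs}$, we have $Z\in B$ on $\mathcal P_0$ and $Z\in A$ on $\mathcal P_1$. In particular,

$$\pi\big((A\cup B)^c\big)\le2m^{-m/4}.$$

In a conditional step, both seatings have the posterior joint law with the same measures. So $\mathbb P(Z\in B,Z'\notin B)\le2m^{-m/4}$.

Now take $Z\in B$ and an $n^{1/7}$-local step. Since $n^{1/7}\le m/200$, at most $m/200$ cells lose customers. The other cells of $\mathcal O$ retain a fraction at least

$$\frac1{50}-\frac1{400}-\frac1{200}>\frac1{200}$$

of the customers considered. Hence $Z'\notin A$. As $Z'\sim\pi$ when $Z\sim\pi$, we again obtain $\mathbb P(Z\in B,Z'\notin B)\le2m^{-m/4}$.

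Finally, $\pi(B)$ is continuous in $\beta$, by (2) and dominated convergence. It tends to 1 at $\bar\beta$ and to 0 at $-\bar\beta$, so it equals $1/2$ for some $\beta$. We have $n\asymp m^3\log m$ in case (F) and $n\asymp m^6\log^2m$ in case (H). In both cases $m\log m\asymp n^\chi(\log n)^{2/3}$. □

### A.2 Proofs of Section 4

From here on, constants depend only on $d$ and the prior. Let $Z_{-i}$ be the seating with customer $i$ removed. Let $\mathcal C$ be the least constant such that, for all $f\in L^2(\pi)$,

$${\rm Var}\,f\le\mathcal C\,\mathcal E(f),\qquad\mathcal E(f)=\sum_i\mathbb E\,{\rm Var}(f\mid Z_{-i}).$$

It suffices to bound $\mathcal C$, by the following simple form of an argument in [10]. Let $P_i$ be conditional expectation given $Z_{-i}$. For centred $f$, put $f_0=f$ and $f_i=P_if_{i-1}$. Since $f_i$ is in the range of the orthogonal projection $P_i$,

$$\|f-P_if\|^2\le\|f-f_i\|^2\le n\sum_k\|f_k-f_{k-1}\|^2=n\big(\|f\|^2-\|f_N\|^2\big).$$

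Hence a sweep multiplies the squared norm of a centred function by at most $1-1/(n^2\mathcal C)$.

By (2), each of the at most $n^{2n}$ nested partitions has integrated weight between $n^{-Cn}$ and $n^{Cn}$. After the locations have been redrawn once, the law of the state therefore has density at most $n^{Cn}$ with respect to $\pi$. Consequently

$$t_{\rm mix}\le Cn^4(1+\mathcal C).\tag{10}$$

#### A.2.1 A discrete model

Let $\varepsilon$ be a large negative power of $n$. Replace $\rho$ by the measure that gives $\varepsilon x$ the mass

$$\varrho(x)=\int_{\varepsilon x}^{\varepsilon(x+1)}\rho(z)\,\mathrm dz,\qquad x=1,2,\dots$$

This multiplies $\tau_q(u)$ by $\mathbb E[(\underline Y/Y)^qe^{u(Y-\underline Y)}]$, where $Y\sim{\rm Ga}(q-\sigma,1+u)$ and $\underline Y=\varepsilon\lfloor Y/\varepsilon\rfloor$. The multiplier lies between $1-Cq\{\varepsilon(1+u)\}^{(1-\sigma)/2}$ and $e^{u\varepsilon}$. The function $\psi(u)$ changes by at most $Cu\varepsilon^{(1-\sigma)/2}$.

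For $q\le n+1$ and $u\le\alpha Tn$, these errors can all be made $O(n^{-2})$. The density of the new seating law with respect to $\pi$ then lies in $[1/2,2]$, and $\mathcal C$ changes by a factor of at most 4. We work with the new model.

A jump of $\mu_0$ now carries a Poisson number of tables. Each table has a sample label and an integer size $x$, and we view it as $x$ *beads*. List the tables of each jump in random order. The jumps with at least one table form a finite Poisson process $\xi$ of dishes, whose law we call $\mathsf P$. A list of $k$ tables with sizes $x_1,\dots,x_k$ has intensity

$$c_0\,\frac{\tau_k^{(0)}(\Lambda)}{k!}\prod_{j=1}^k\varrho(x_j)\;P_0(\mathrm dy),\qquad\Lambda=d\sum_x\varrho(x).\tag{11}$$

Let $H_i(\xi)$ be the number of beads of sample $\ell_i$ located in $[0,X_i]$. The posterior $\Pi$ of $\xi$ is proportional to $\mathcal L\,\mathrm d\mathsf P$, where

$$\mathcal L(\xi)=\exp\Big\{-\varepsilon\sum_{\rm beads}K_\ell(y)\Big\}\prod_iH_i(\xi).$$

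Given $\xi$, each customer independently chooses one of its $H_i$ beads uniformly. These choices determine $Z$.

Put $S=n^2/\varepsilon$. Let $\mathcal T$ be the event that $\xi$ has at most $S$ beads and that $H_i\ge n^3$ for all $i$. For large $n$ and every seating,

$$\Pi(\mathcal T\mid Z)\ge1/2.\tag{12}$$

To see this, use Mecke's formula, as in the posterior description of [3, Theorem 7]. Given $Z$, a table with $q$ customers has size law proportional to $x^qe^{-\varepsilon xK_\ell(y)}\varrho(x)$. Its expected mass $\varepsilon x$ is at most $2q$.

The conditional mean of $\mu_0([0,T])$ is at most $c_0+n$. The unoccupied tables are a thinning of the prior ones given $\mu_0$. The expected number of beads is therefore at most $Cn/\varepsilon$.

The size of an occupied table increases stochastically with $q$. For $q=1$, it is below $n^3$ with probability at most $C(n^4\varepsilon)^{1-\sigma}\le n^{-2}$. Markov's inequality and a union bound give (12).

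#### A.2.2 Exchanging beads between two copies

Given $\xi,\xi'\in\mathcal T$, arrange all their beads in one *string*, ordered by location and then by the lists. A subset $\gamma$ of the string defines a configuration, in which beads keep their tables, dishes and locations. Write $\bar\gamma$ for its complement. A *break* of $\gamma$ is a pair of adjacent beads of one dish, exactly one of which lies in $\gamma$.

**Lemma 3.** *Let $k\ge1$ and $\delta\ge0$. Suppose that each pair $\xi,\xi'\in\mathcal T$ is joined by subsets $\gamma_0=\xi,\gamma_1,\dots,\gamma_R=\xi'$ of its string, with $R\le n^C$, such that:*

- (a) *consecutive subsets differ in at most $n$ beads;*
- (b) *each subset has at most $k$ breaks;*
- (c) *each subset satisfies $H_i(\gamma)\ge n^3/4$ and $H_i(\gamma)H_i(\bar\gamma)\ge e^{-\delta}H_i(\xi)H_i(\xi')$ for all $i$;*
- (d) *for a given string, a given subset lies on the paths of at most $n^{Ck}$ divisions of the string into $(\xi,\xi')$.*

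*Then $\mathcal C\le e^{n\delta}n^{C'k}$.*

*Proof.* Let $g(\xi)$ and $V(\xi)$ be the conditional mean and variance of $f(Z)$ given $\xi$. The Efron–Stein inequality [7] bounds $V$ by the sum over $i$ of the expected variances given $\xi$ and the other customers' choices. Conditioning only on $Z_{-i}$ increases these expected variances. So $\int V\,\mathrm d\Pi\le\mathcal E(f)$.

With $a=\mathbb E[g\mid\mathcal T]$, (12) gives

$${\rm Var}\,f\le2\,\mathbb E[(f-a)^2;\mathcal T]\le2\mathcal E(f)+2\iint_{\mathcal T^2}\big(g(\xi)-g(\xi')\big)^2\,\mathrm d\Pi\,\mathrm d\Pi .\tag{13}$$

By (a) and (c), the seating laws under consecutive subsets $\gamma,\gamma'$ have total variation distance at most $4/n\le1/2$. Integrating over their common part gives

$$(g(\gamma)-g(\gamma'))^2\le4\big(V(\gamma)+V(\gamma')\big).$$

Therefore

$$\big(g(\xi)-g(\xi')\big)^2\le8R\sum_tV(\gamma_t).\tag{14}$$

Fix $t$ and write $\gamma=\gamma_t$. A broken dish appears at the same location $y$ in $\gamma$ and in $\bar\gamma$. Move its copy in $\bar\gamma$ to a uniform point of $[y-n^{-5},y]$, or of $[0,n^{-5}]$ if $y<n^{-5}$. Do this independently for all broken dishes, and call the result $\gamma^*$.

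No $H_i$ decreases, because $X_i\ge n^{-3}$. The exponent in $\mathcal L$ changes by at most 1, because each $K_\ell$ is $\alpha n$-Lipschitz. By (c),

$$\mathcal L(\xi)\mathcal L(\xi')\le e^{n\delta+1}\mathcal L(\gamma)\mathcal L(\gamma^*).\tag{15}$$

We claim that the image of $\mathsf P\otimes\mathsf P$, restricted to $\mathcal T^2$, under $(\xi,\xi')\mapsto(\gamma,\gamma^*)$ is at most $n^{Ck}\,\mathsf P\otimes\mathsf P$. There are three factors to consider.

- *Intensities.* For $x,j\le2S$, $\varrho(x)$ is within a factor $n^C$ of $e^{-\varepsilon x}$, and $\tau_j^{(0)}(\Lambda)/j!$ is within a factor $n^C$ of $(1+\Lambda)^{-j}$. Also $\Lambda\le n^C$. The operation preserves the number of beads and creates at most $k$ new tables and $k$ new dishes. So the product of the weights (11) changes by a factor of at most $n^{Ck}$.
- *Locations.* The old locations are retained. There are at most $k$ new ones, each with conditional density $n^5$.
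- *Multiplicity.* To recover the string and its subset from $(\gamma,\gamma^*)$, it suffices to name the at most $k$ pairs of broken dishes, the lengths and order of their at most $2k$ runs, and the breaks that lie inside a table. There are at most $n^{Ck}$ choices. By (d), at most $n^{Ck}$ divisions then remain.

This proves the claim. With (15) it gives

$$\iint_{\mathcal T^2}V(\gamma_t)\,\mathrm d\Pi\,\mathrm d\Pi\le e^{n\delta}n^{Ck}\int V\,\mathrm d\Pi .$$

Now use (13) and (14). □

#### A.2.3 Proof of Theorem 2(1)

We use the necklace bisection theorem [1]: a string with $q$ colours, each occurring an even number of times, can be cut in at most $q$ places so that the pieces form two parts with equally many beads of each colour. For arbitrary counts, set aside one bead of each odd colour first. Then $O(q)$ cuts give parts whose counts differ by at most one.

Give the beads $2d$ colours, recording the sample and whether the bead belongs to $\xi$ or to $\xi'$. Put $\eta=n^{-1/3}\log n$. Cut the string whenever the running count of a colour first reaches one of the numbers $\lceil(1+\eta)^j\rceil$, $j\ge0$. This produces $O(n^{1/3})$ segments. If $H$ beads of a colour precede a segment, the segment has at most $\eta H+1$ beads of that colour.

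Bisect each segment recursively to depth $q=\lceil\log_2(2S)\rceil$, regarding each part as a string. For $t\in2^{-q}\{0,\dots,2^q\}$, let $E_t$ be the union over all segments of their first $t2^q$ leaves. Define

$$\gamma=\xi\triangle E_t .$$

A leaf has at most one bead of each colour, so (a) holds. Within a segment, the boundary of $E_t$ consists of cuts made along one branch of the bisection tree. Thus $E_t$ has at most $k=O(n^{1/3}\log n)$ boundary points in all, which gives (b). Condition (d) follows because $\xi=\gamma\triangle E_t$, and there are at most $n^{Ck}$ choices of $E_t$.

In each segment, $E_t$ contains a fraction $t$ of every colour, up to $O(\log n)$ beads. Put $u=\min(t,1-t)$. If an initial part of the string has $H$ beads of some colour, the number of them in $E_t$ therefore differs from $tH$ by at most $u\eta H+O(n^{1/3}\log n)$. The term $u\eta H$ comes from the one incomplete segment.

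Fix a customer. Write $H=H_i(\xi)$, $H'=H_i(\xi')$ and $D=H-H'$, and put $F=(1-t)H+tH'$ and $F'=H+H'-F$. Then

$$H_i(\gamma)=F+e+O(n),\qquad H_i(\bar\gamma)=F'-e+O(n),$$

for a number $e$ with $|e|\le u\eta(H+H')\le\eta\min(F,F')$. Since $(H+H')^2=D^2+4HH'$,

$$\begin{aligned}(F+e)(F'-e)&\ge HH'+\tfrac u2D^2-|eD|-e^2\\&\ge HH'+\tfrac u4D^2-\tfrac32u\eta^2(D^2+4HH')\\&\ge(1-3\eta^2)HH'.\end{aligned}$$

The terms $O(n)$ have relative size $O(n^{-2})$. So (c) holds with $\delta=O(\eta^2)$. Both $n\delta$ and $k\log n$ are $O(n^{1/3}\log^2n)$, and Lemma 3 and (10) finish the proof. □

#### A.2.4 Proof of Theorem 2(2)

We verify Lemma 3 with $k=6$ and $\delta=0$. The construction is a version of Pitman's path transformation [18] that keeps almost all dishes whole.

Regard the beads of $\xi$ as steps $+1$ and those of $\xi'$ as steps $-1$, and let $D$ be the resulting walk. For a set $E$ of beads, let $F_E$ be the walk that makes only the steps in $E$. Put $\gamma=\xi\triangle E$.

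If $F_E$ lies between 0 and $D$, then $H_i(\gamma)$ and $H_i(\bar\gamma)$ lie between $H_i(\xi)$ and $H_i(\xi')$ and have the same sum. This gives (c) with $\delta=0$. Only the number of selected beads in each dish matters here. We may therefore replace them by an initial run of the same length, so that a dish has at most one break.

We move $E$ from the empty set to the whole string, treating the excursions of $D$ in turn; the last excursion may be incomplete. Earlier excursions lie wholly in $E$, and later ones wholly outside it. By symmetry, suppose that the current excursion is positive. Call its intersections with the dishes *blocks*, and let $b_1,\dots,b_q$ be their signed sizes.

**Sets with $F_E\le D$.** For $0\le p\le q$, start a counter at zero after block $p$. At each later block, add $b_j$ to the counter, unless this would make it negative. In that case leave the counter unchanged and call the block *refused*.

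Let $E_p$ consist of the first $p$ blocks and the refused blocks. After block $p$ the counter equals $D-F_{E_p}$, so $F_{E_p}\le D$. The set $E_0$ is empty, and $E_q$ is the whole excursion. If $b_p<0$, then $E_p=E_{p-1}$.

**Passing from $E_{p-1}$ to $E_p$.** Let $b_p>0$, and put $\Delta=F_{E_p}-F_{E_{p-1}}$. This walk rises to $b_p$ in block $p$. Afterwards it changes only in blocks refused by the smaller counter and accepted by the larger one. Such a block moves $\Delta$ towards zero, and possibly past it.

View the beads of $E_p\triangle E_{p-1}$ as brackets, opening if they increase $|\Delta|$ and closing otherwise. By the last observation, all brackets open at any one position belong to a single block. Starting from $E_{p-1}$, switch the matched pairs in the order of their closing brackets. Then switch the unmatched beads one at a time.

Every intermediate walk lies between $F_{E_{p-1}}$ and $F_{E_p}$, so it is at most $D$. Every intermediate set agrees with $E_p$ before some block and with $E_{p-1}$ after it, except in one further block.

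**Enforcing $F_E\ge0$.** In all these sets, $F_E$ is nonnegative up to the end of block $p$, and only negative beads are included later. Delete from $E$ all beads from the first one at which $F_E$ would become negative. Now $0\le F_E\le D$. Consecutive sets differ in at most four beads, and the whole path has length $O(S^2)$.

**Counting.** Call a dish exceptional if it contains an end of the excursion, block $p$, one of the two blocks just described, or the point of deletion. There are at most six exceptional dishes, and no other dish is broken. This proves (b).

Between exceptional dishes, the signs of the dishes are all kept, all reversed, or transformed by the counter rule or its mirror image. The counter rule can be inverted backwards from the final value of the counter. Indeed, consider a block of size $x$, with counter value $y$ after it:

- if its new sign is negative, it was an accepted negative block;
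- if its new sign is positive and $y\ge x$, it was a positive block;
- if its new sign is positive and $y<x$, it was a refused negative block.

Thus $(\xi,\xi')$ is determined by $\gamma$, the exceptional dishes and their owners, and at most seven rules and counter values. This leaves $S^{O(1)}$ possibilities, which proves (d). Lemma 3 and (10) give $t_{\rm mix}\le n^C$. □

### A.3 Proof of Proposition 2

Let $t_1<\dots<t_J$ be the distinct failure times, and put $t_0=0$ and $I_j=(t_{j-1},t_j]$. Let $\mathbf N_j$ be the vector of failure counts at $t_j$. Binomial coefficients of vectors are taken coordinatewise and multiplied.

Let $C(q,k)$ be the sum of $\prod_{i=1}^k(1-\sigma)_{q_i-1}$ over the partitions of $q$ objects into $k$ blocks, whose sizes are $q_1,\dots,q_k$. It satisfies

$$C(q+1,k)=C(q,k-1)+(q-k\sigma)C(q,k).$$

By (2), a single dish in $I_j$ that serves a given set of eligible customers with counts $\mathbf q\ne\mathbf 0$ has total weight

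$$W_j(\mathbf q)=c_0\sum_{\mathbf 0\ne\mathbf k\le\mathbf q}\int_{I_j}\tau^{(0)}_{|\mathbf k|}\Big(\sum_\ell\psi(K_\ell)\Big)\prod_\ell C(q_\ell,k_\ell)(1+K_\ell)^{k_\ell\sigma-q_\ell}\,\mathrm dP_0 .$$

Let $V_j(\mathbf q)$ be the total weight of all seatings of these customers in $I_j$, with $V_j(\mathbf 0)=1$. Mark one customer, whose sample has unit vector $\mathbf e$. Summing over the dish of that customer gives

$$V_j(\mathbf q)=\sum_{\mathbf e\le\mathbf k\le\mathbf q}\binom{\mathbf q-\mathbf e}{\mathbf k-\mathbf e}W_j(\mathbf k)V_j(\mathbf q-\mathbf k).$$

Let $F_j(\mathbf q)$ be the total weight of seating, in the first $j$ cells, all customers with times at most $t_j$ together with a given set of later customers with counts $\mathbf q$. Then $F_0(\mathbf q)=\mathbb 1\{\mathbf q=\mathbf 0\}$ and

$$F_j(\mathbf q)=\sum_{\mathbf k\le\mathbf q+\mathbf N_j}\binom{\mathbf q+\mathbf N_j}{\mathbf k}V_j(\mathbf k)F_{j-1}(\mathbf q+\mathbf N_j-\mathbf k).$$

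There are $O(n^{d+1})$ quantities, each a sum of $O(n^d)$ nonnegative terms. The normalizing constant of (2) is $F_J(\mathbf 0)$.

Starting from it, unwind the recursions. Choose each term with probability proportional to its value, and each subset of customers uniformly. Finally, draw every dish location from its univariate density. The probabilities telescope to (2). □
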